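# On the Restricted Isometry Property in Label-Private Sparse Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Without privacy, the Restricted Isometry Property (RIP) makes sparse linear regression both statistically and computationally easy. We ask whether this survives when the ±1 features are public and each label must be $\epsilon$-locally differentially private. Statistically, it does. For every RIP design, a non-interactive protocol estimates an $s$-sparse vector with the optimal squared error $O\big(\frac{C^2s\log(ep/s)}{n\epsilon^2}\big)$, where $C$ bounds the noise, once $n\epsilon^2\ge\tilde\Omega(s)$. Computationally, a quadratic gap appears. The protocol runs in polynomial time when $n\epsilon^2\ge\tilde\Omega(s^2)$, and in time $\exp(\tilde O(s^2/(n\epsilon^2)))$ below that point. We prove that label-private statistical query algorithms with polynomially many queries need $n\epsilon^2=\Omega(s^2)$, even for noiseless Hadamard measurements, where $n=O(s)$ suffices without privacy. For constant $\epsilon$, a low-degree lower bound matches the whole trade-off.**

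***Index Terms*—Sparse linear regression, label privacy, local differential privacy, statistical-computational gap.**

## I. Introduction

In many regression tasks the features are already known to the analyst and only the responses are sensitive. Wang and Xu [1] identified this as a setting where Local Differential Privacy (LDP) is compatible with high dimensions. Their design matrix has entries $\pm1$ and satisfies RIP, their parameter $\theta^*$ is $s$-sparse with norm at most 1, and their noise is bounded by $C$. They prove a lower bound of order $\frac{C^2s\log(p/s)}{n\epsilon^2}$, and approach it by perturbing the labels and running Iterative Hard Thresholding (IHT).

The perturbation in [1, Algorithm 2] is proportional to $C$, on the ground that $y_i$ lies within $C$ of $\langle x_i,\theta^*\rangle$. That interval depends on the unknown parameter. The mechanism therefore hides a change of $O(C)$ in a label, whereas the labels allowed for a given $x_i$ fill $[-\sqrt s-C,\sqrt s+C]$. Calibrating to this range replaces $C^2$ by $C^2+s$ in the error. Clipping is no remedy, because RIP allows all the energy of the labels to sit on a $1/s$ fraction of the users.

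This raises a basic question: *is RIP enough when the entire label must be hidden?* Our results are as follows.

- We first show that a minimum sample size is unavoidable. Even without noise, error $\alpha$ requires $n\epsilon^2=\Omega(s\log\frac1\alpha)$. On an exactly isometric design, constant error requires $n\epsilon^2=\Omega(s\log s\log\frac ps)$.
- We then show that privacy creates a computational barrier. Label-private statistical query algorithms need $n\epsilon^2=\Omega(s^2)$ or superpolynomially many queries. We also give a testing problem that every accurate private protocol solves with constant advantage, but for which degree-$D$ statistics need $\Omega(s^2/D)$ samples.
- Finally, we give a non-interactive protocol that attains the optimal rate on every RIP design once $n\epsilon^2\ge\tilde\Omega(s)$. Its users never look at the features. Its running time matches both computational lower bounds, up to logarithmic factors in the sample size and in the exponent.

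The computational lower bounds are unconditional theorems about restricted models. They are evidence, and not proof, of hardness for all polynomial-time algorithms.

## II. Related Work

Duchi *et al.* [2] treated low-dimensional regression with private responses, and Ghazi *et al.* [3] optimized randomizers that see only the label. When the features are private as well, Zhu *et al.* [4] corrected and extended the analysis of [1], and Chen *et al.* [5] showed that the covariance matrix does not determine the risk. For sparse regression with fully private labels under RIP alone, the best earlier guarantee we know is the recalibrated bound above.

Periodic one-bit quantization is due to Boufounos [6]. Periodic messages with coarse-to-fine decoding have been used for scalar means [7], [8], and adaptive thresholds for sparse recovery from Gaussian measurements [9]. We combine this idea with IHT [10], pairwise tournaments [11], and Maurey's empirical method, whose multiscale use comes from the analysis of RIP [12], [13]. The new step is to locate the rare large residuals from private bits.

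Subspace indicators were used in [14] to limit the RIP of Hadamard matrices. Our lower bounds use the correlation method of [15], the samplewise degree of [16], and a decomposition in the spirit of the privacy blanket [17]. Gaps between $s$ and $s^2$ are known for certifying RIP [18] and for regression on ill-conditioned designs [19]. The hidden null direction in Section V-C is inspired by [19], although our design is isotropic. Computational gaps have also been traced to random classification noise [20] and to central privacy [21]. Here the design is well conditioned, the data are noiseless, and the learner chooses the randomizer.

## III. Preliminaries

We write $\|a\|_n^2=\frac1n\sum_ia_i^2$, and $\|v\|_{(k)}$ for the Euclidean norm of the $k$ largest entries of $v$ in magnitude. The map $\mathrm{Trunc}(v,s)$ keeps the $s$ largest entries. The distance from $t$ to $P\mathbb Z$ is $|t|_P$. The letters $c,A$ denote positive universal constants that may change between occurrences. The notations $\tilde O,\tilde\Omega$ hide powers of $\log(np(2+1/C))$.

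*Definition 1:* A sequentially interactive protocol is *$\epsilon$-label-LDP* if user $i$ sends one message from a distribution $Q_i(\cdot\mid y_i)$ satisfying
$$Q_i(S\mid y)\le e^\epsilon Q_i(S\mid y')$$
for all events $S$ and all $y,y'\in\mathbb R$. The channel may depend on the features, public randomness and earlier messages. The protocol is *non-interactive* if no channel depends on earlier messages.

*Definition 2:* An *$\epsilon$-label-private query* is a function $\psi(x,y)=\mathbb E\,\phi(x,Z)$, where $\phi$ takes values in $[0,1]$ and $Z$ is drawn from an $\epsilon$-label-LDP channel. If $\mu=\mathbb E\psi(x,y)$ under the data distribution, the oracle $\mathrm{VSTAT}(n)$ of [15] may return any number within
$$\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$$
of $\mu$.

The oracle models averaging over $n$ users. Queries and channels may be chosen adaptively, and each query receives the full budget $\epsilon$.

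## IV. Problem Set-Up

The matrix $X\in\{\pm1\}^{n\times p}$, with rows $x_i$, is public. User $i$ holds
$$y_i=\langle x_i,\theta^*\rangle+\sigma_i,\qquad \|\theta^*\|_0\le s\le p/3,\qquad\|\theta^*\|_2\le1 .$$
The $\sigma_i$ are independent and centered, and $|\sigma_i|\le C$ for a known $C>0$. For noiseless data any $C>0$ may be used.

*Assumption 1:* Every $3s$-sparse $v$ satisfies $\frac57\|v\|_2^2\le\|Xv\|_n^2\le\frac97\|v\|_2^2$.

This follows from the hypothesis of [1, Theorem 6]. It also holds with probability at least $1-p^{-\log^3p}$ if the rows are i.i.d. from any distribution on $\{\pm1\}^p$ with $\mathbb Exx^T=I$ and $n\ge As\log^4p$ [13, Theorem 12.31]. Both hard distributions below are of this kind.

## V. Lower Bounds

### A. The Minimum Sample Size

Let $p$ and $s\ge2$ be powers of two, and index the coordinates by $V=\mathbb F_2^{\log_2p}$. The Hadamard row associated with $\omega\in V$ is $x(\omega)=((-1)^{\langle a,\omega\rangle})_{a\in V}$. For a subspace $W$ with $s$ elements, put $\theta_W=\mathbf 1_W/\sqrt s$. Then
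$$\langle x(\omega),\theta_W\rangle=\sqrt s\cdot\mathbf 1\{\omega\in W^\perp\}.\tag{1}$$
There are at least $(p/s)^{\log_2s}$ such subspaces. Distinct ones satisfy $|W\cap W'|\le s/2$, and hence $\|\theta_W-\theta_{W'}\|_2\ge1$.

**Theorem 1:** Let $\epsilon\le1$. Suppose that an $\epsilon$-label-LDP protocol, given noiseless labels, achieves $\|\hat\theta-\theta^*\|_2\le\alpha\le\frac1{16}$ with probability at least $\frac23$ for every $\theta^*$.

(a) For any design, $n\epsilon^2\ge cs\log\frac1\alpha$.

(b) If $X$ contains every Hadamard row equally often and $p\ge8s$, then $n\epsilon^2\ge cs\log s\log\frac ps$.

Thus no private protocol has squared error $O(\frac{C^2s\log p}{n\epsilon^2})$ for all RIP designs and all values of $n\epsilon^2$, even when $C=1$.

### B. Statistical Query Algorithms

In (1), only one user in $s$ has a nonzero label. Without privacy we can discard the others. With privacy they must imitate the informative users, and the resulting noise can only be avoided by guessing $W^\perp$ from the features.

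Put $\nu_\epsilon=\min\{(e^\epsilon-1)^2,\,e^\epsilon-1\}$.

**Theorem 2:** Let $x$ be a uniformly random Hadamard row and $y=\langle x,\theta_W\rangle$. Let $p\ge4s^2$, $\epsilon>0$, and let $k\ge1$ be an integer with
$$n\nu_\epsilon\le s^2/2^{k+4}.$$
Suppose an algorithm makes $\epsilon$-label-private queries to $\mathrm{VSTAT}(n)$ and, for every $W$ and every valid oracle, achieves $\|\hat\theta-\theta_W\|_2<\frac12$ with probability at least $\frac23$. Then it makes at least $\frac18(p/s^2)^k$ queries.

*Remark 1:* For $p\ge s^4$ and $\epsilon\le1$, polynomially many queries therefore require $n=\Omega(s^2/\epsilon^2)$. This is tight. The $p$ private queries $\frac12+\frac12\tanh(\frac\epsilon2)\,x_ay/\sqrt s$, with $y$ clipped to $[-\sqrt s,\sqrt s]$, give every coordinate to accuracy $O(\sqrt{s/(n\epsilon^2)})$.

The barrier is caused by privacy. The non-private query $\mathbf 1\{x_ay>0\}$ has mean $\frac1s$ for $a\in W$ and $\frac1{2s}$ otherwise, so $p$ such queries find $W$ as soon as $n>16s$. By Theorem 2, matching this privately with polynomially many queries requires $\epsilon\ge\log s-O(1)$.

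### C. Low-Degree Statistics

The Hadamard instance has only quasi-polynomially many candidates. A second instance gives the full trade-off.

Let $s$ be even and let $D$ be an integer with $1\le D\le s/400$. Fix an even integer $q\in[\frac s{4\sqrt D},\frac s{2\sqrt D}]$, and put $\rho=s/q^2\le16D/s\le\frac1{25}$. For an $s$-subset $K\subset[p]$, draw $x$ uniformly from $\{\pm1\}^p$ subject to
$$\sum_{j\in K}x_j=\begin{cases}0&\text{with probability }1-\rho,\\ \pm q&\text{with probability }\rho/2\text{ each.}\end{cases}$$
This sum has second moment $s$, so exchangeability within $K$ gives $\mathbb Exx^T=I$. Let $\theta_K=\mathbf 1_K/\sqrt s$ and $y=\langle x,\theta_K\rangle$.

Attach a hint $\eta\in\{+,-,\perp\}$ to each row. If $y\ne0$, the hint is the sign of $y$. If $y=0$, it equals $+,-,\perp$ with probabilities $\frac16,\frac16,\frac23$.

Under $\mathbb P_1$, the set $K$ is uniform and we observe i.i.d. pairs $(x_i,\eta_i)$ given $K$. Under $\mathbb P_0$, the hints have the same marginal law, but the rows are uniform and independent of them.

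**Theorem 3:** Let $p\ge4s^6$ and $\epsilon\le1$.

(a) Suppose an $\epsilon$-label-LDP protocol with $n-1$ users estimates $\theta_K$ within $\frac1{20}$ with probability at least $0.9$. Simulating it on $n$ pairs gives a test whose acceptance probabilities under $\mathbb P_1$ and $\mathbb P_0$ differ by at least $0.09$.

(b) Let $n\le cs^2/D$, and let $F$ be any sum of functions that each depend on at most $D$ of the $n$ pairs. Then
$$|\mathbb E_1F-\mathbb E_0F|\le\frac{2s^3}{\sqrt p}\sqrt{\mathrm{Var}_0F}.$$

The simulation in (a) is efficient whenever the channels can be sampled and their likelihood ratios evaluated efficiently. Part (b) covers all polynomials of degree $D$, and its coefficient tends to zero for $p\ge s^7$. The usual heuristic identifies degree $D$ with time $\exp(\tilde\Theta(D))$ (see [16], [18]). It thus predicts time $\exp(\tilde\Omega(s^2/n))$, including for interactive protocols.

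## VI. Optimal Upper Bound for Every RIP Design

*Randomizer $\mathcal R_{P,\epsilon}$:* Let $\mathrm{sq}(t)$ be $1$ if the fractional part of $t$ is below $\frac12$, and $-1$ otherwise. With a fresh public $U\sim\mathrm{Uniform}[0,1)$, the user sends a bit $z$ equal to $\mathrm{sq}(y/P+U)$ with probability $\frac{e^\epsilon}{1+e^\epsilon}$, and to its negative otherwise. For any $a\in\mathbb R$, the server can compute
$$G(a)=\frac P4\Big(1-\frac{z\,\mathrm{sq}(a/P+U)}{\tanh(\epsilon/2)}\Big).$$

**Lemma 1:** The randomizer is $\epsilon$-label-LDP and $\mathbb EG(a)=|y-a|_P$. For $\epsilon\le1$, $G(a)$ lies in a fixed interval of length at most $3P/(2\epsilon)$.

If the server can predict a label within $P/4$, Lemma 1 gives it an unbiased estimate of that label with noise $O(P/\epsilon)$. The difficulty is the prediction. An iterate with error $R$ may have residuals as large as $\sqrt{2s}R$, which is the source of the extra factor $s$.

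We remove this factor by learning the residuals from coarse to fine. At resolution $2^{-h}\sqrt{2s}R$, the residual vector has a description of length $\tilde O(4^h)$. Private bits identify it on all but a fraction $\tilde O(4^h/(n\epsilon^2))$ of the rows. Each mistake costs $O(4^{-h}sR^2)$ in squared error, so the powers of 4 cancel.

Fix a depth $H\ge0$ and a failure probability $\xi\in(0,\frac12)$. For sufficiently large universal constants $A_1,A_2$, set
$$\lambda=\log\frac{ep}{s\xi},\qquad\alpha=A_1C\sqrt{\frac{s\lambda}{n\epsilon^2}},\qquad R_t=(3/4)^{t-1}.$$
If $\alpha\ge1$, we output $0$. Otherwise let $T$ be the largest $t$ with $R_t\ge\alpha$, so that $T=O(\log(2+n/C))$. Define
$$u_{t,h}=2^{-h}\sqrt{2s}R_t,\qquad\epsilon_t=\frac\epsilon6\Big(\frac1T+\frac1{(T-t+1)^2}\Big),\qquad\Lambda=\log\frac{2pT(H+1)}\xi .$$
Let $H_t$ be the largest $h\in\{1,\dots,H\}$ with $u_{t,h}\ge C$, or $0$ if there is none. Put $d_t=\max\{u_{t,H_t},C\}$. For $1\le h\le H$, let
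$$\epsilon'=\frac\epsilon{2TH},\qquad m_h=\lceil2\cdot4^h\log(4n)\rceil,\qquad M_h=\frac{A_2m_h\Lambda}{\epsilon'^2},$$
$$\mathcal N_{t,h}=\Big\{\frac{u_{t,0}}{m_h}\sum_{l=1}^{m_h}Xw_l\;:\;w_l\in\{0,\pm e_1,\dots,\pm e_p\}\Big\}\subset\mathbb R^n .$$

**Algorithm 1: Multiscale Label-Private IHT**

*Users.* Each user sends all of the following bits at once. For each $t\le T$, it sends one bit from $\mathcal R_{28d_t,\epsilon_t}$, and one bit from $\mathcal R_{48u_{t,h},\epsilon'}$ for each $1\le h\le H_t$.

*Server.* Set $\theta_0=0$. For $t=1,\dots,T$, perform the steps below. For the bit in use, write $\bar G_i(a)=G_i(\langle x_i,\theta_{t-1}\rangle+a)$.

1. Set $b^0=0\in\mathbb R^n$. For $h=1,\dots,H_t$, let $u=u_{t,h}$ and use the stage-$t$ bits of period $P=48u$.
   - For $a,a'\in\mathcal N_{t,h}$, let $S(a,a')=\{i:|a_i-a'_i|_P>5u\}$. Say that $a$ *beats* $a'$ if $\sum_{i\in S(a,a')}(\bar G_i(a_i')-\bar G_i(a_i))>0$.
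   - Choose $\hat a\in\mathcal N_{t,h}$ that beats every $a$ with $|S(\hat a,a)|\ge M_h$. Choose arbitrarily if none exists.
   - Let $b_i^h$ be a point of $\hat a_i+P\mathbb Z$ nearest to $b_i^{h-1}$.
2. With $b=b^{H_t}$ and the stage-$t$ bits of period $28d_t$, set $\hat r_i=b_i+\bar G_i(b_i-7d_t)-7d_t$.
3. Set $\theta_t=\mathrm{Trunc}(\theta_{t-1}+\frac1nX^T\hat r,\ s)$.

Return $\theta_T$.

**Theorem 4:** For $\epsilon\in(0,1]$, Algorithm 1 is non-interactive and $\epsilon$-label-LDP. If Assumption 1 holds and
$$n\epsilon^2\ge AT^2\Lambda\Big(\frac{s^2}{4^H}+sH^3\log(4n)\Big),\tag{2}$$
then with probability at least $1-\xi$,
$$\|\theta_T-\theta^*\|_2^2\le A_1^2\,\frac{C^2s\log\frac{ep}{s\xi}}{n\epsilon^2}.\tag{3}$$
The server uses $O(Tnp)$ arithmetic operations if $H=0$, and $Tn\,p^{O(4^H\log(4n))}$ in general.

For constant $\xi$, (3) matches the non-interactive lower bound $\Omega(\min\{1,\frac{C^2s\log(p/s)}{n\epsilon^2}\})$ of [1, Theorem 7], which is stated for $\epsilon\le\frac12$. Choosing the smallest admissible $H\le\lceil\log_4s\rceil$ gives the following.

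**Corollary 1:** Under Assumption 1, the optimal rate is attained in one round whenever $n\epsilon^2\ge\tilde\Omega(s)$, in time $\exp(\tilde O(1+\frac{s^2}{n\epsilon^2}))$. If $n\epsilon^2\ge\tilde\Omega(s^2)$, the time is $\tilde O(np)$.

## VII. Conclusion

With private labels, RIP still guarantees the optimal statistical rate from a nearly linear sample size. In the statistical query and low-degree models, it no longer guarantees efficient recovery until the sample size is quadratic in the sparsity. The exact logarithmic factors in (2) remain open, as does a derivation of the barrier from a standard assumption such as planted clique.

## Appendix

### A. Technical Lemmas

*Proof of Lemma 1:* Privacy is that of randomized response. The signs $\mathrm{sq}(y/P+U)$ and $\mathrm{sq}(a/P+U)$ differ with probability $2|y-a|_P/P$, and $\mathbb E[z\mid U]=\tanh(\epsilon/2)\,\mathrm{sq}(y/P+U)$. This gives the mean. The range follows from $\tanh(\epsilon/2)\ge\epsilon/3$. □

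**Lemma 2 (Maurey's method):** If $\|v\|_1\le u_{t,0}$, some $a^*\in\mathcal N_{t,h}$ satisfies $\|Xv-a^*\|_\infty\le u_{t,h}$.

*Proof:* Independently let $w_l=\mathrm{sign}(v_j)e_j$ with probability $|v_j|/u_{t,0}$, and $w_l=0$ with the remaining probability. By Hoeffding's inequality, a given row has error above $u_{t,h}$ with probability at most $2\exp(-m_h4^{-h}/2)\le\frac1{2n}$. Take a union bound over the rows. □

**Lemma 3:** Let $\zeta_1,\dots,\zeta_n$ be independent and centered, each lying in an interval of length $B$. With probability at least $1-\xi'$,
$$\|X^T\zeta/n\|_{(2s)}\le B\sqrt{\frac{2s}n\log\frac p{s\xi'}}.$$

*Proof:* Each coordinate $Z_j$ of $Z=X^T\zeta/n$ is sub-Gaussian with variance proxy $B^2/(4n)$, so $\mathbb Ee^{nZ_j^2/B^2}\le\sqrt2$. By convexity,
$$\exp\Big(\frac{n\|Z\|_{(2s)}^2}{2sB^2}\Big)\le\frac1{2s}\sum_{j=1}^pe^{nZ_j^2/B^2}.$$
The right side has mean at most $p/s$. Apply Markov's inequality. □

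### B. Proofs in Section V

*Proof of Theorem 1:* Compare the transcript under $\theta^*$ with the transcript under the parameter $0$. By the chain rule, a user with a nonzero label contributes at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$ to the KL divergence, and other users contribute nothing.

Suppose that $M\ge8$ parameters are more than $2\alpha$ apart, and each produces at most $n'$ nonzero labels. Fano's inequality gives
$$2n'\epsilon^2\ge\tfrac23\log M-\log2\ge\tfrac13\log M .$$
For (a), pack the unit ball on $s$ fixed coordinates with $M\ge(2\alpha)^{-s}$ points and take $n'=n$. For (b), use the vectors $\theta_W$, for which $n'=n/s$ by (1). □

*Proof of Theorem 2:* Inner products and norms of functions refer to uniform $\omega$. Fix a query $\psi$, and put $\psi_0(\omega)=\psi(x(\omega),0)$ and $\mu_0=\mathbb E\psi_0$. We show that $\mu_0$ is a valid answer for most $W$. Since $1-\psi$ is also a label-private query, we may assume $\mu_0\le\frac12$.

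Privacy gives, for every $y$,
$$|\psi(x(\omega),y)-\psi_0(\omega)|\le g(\omega):=\min\{1,(e^\epsilon-1)\psi_0(\omega)\},$$
and $\|g\|^2\le\nu_\epsilon\mu_0$. Let $L_W=s\mathbf 1_{W^\perp}$, and let $\mu_W$ be the true mean of the query. By (1),
$$|\mu_W-\mu_0|\le\langle g,L_W\rangle/s.\tag{4}$$

We have $\langle L_W,L_{W'}\rangle=|W\cap W'|$. A fixed $W$ contains at most $s^j$ linearly independent $j$-tuples, and each lies in a uniform $W'$ with probability at most $(s/p)^j$. Hence
$$\Pr[\dim(W\cap W')\ge j]\le(s^2/p)^j.$$

Call $W$ *exceptional* if $\langle g,L_W\rangle>2^{k/2}\|g\|$, and let $\beta$ be the fraction of exceptional subspaces. Applying Cauchy–Schwarz and then splitting pairs according to whether $\dim(W\cap W')<k$, we get
$$2^k\beta^2\le\big\|\mathbb E_W[L_W\mathbf 1\{W\text{ exceptional}\}]\big\|^2\le2^{k-1}\beta^2+\beta\sum_{j\ge k}(2s^2/p)^j .$$
As $p\ge4s^2$, this yields $\beta\le4(s^2/p)^k$.

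For every other $W$, (4) and the hypothesis give $|\mu_W-\mu_0|\le\frac14\sqrt{\mu_0/n}$. If $\mu_0\le16/n$, this is at most $1/n$. Otherwise it is at most $\mu_0/16$, which implies $\mu_W(1-\mu_W)\ge\mu_0/4$. In both cases $\mu_0$ is a valid answer.

Let the oracle return $\mu_0$ whenever this is valid. Fix the coins of an algorithm making at most $N$ queries, and consider the run in which every answer is $\mu_0$. This is the actual run for all but a fraction $4N(s^2/p)^k$ of the subspaces. Its output is at distance less than $\frac12$ from at most one of the vectors $\theta_W$, of which there are at least 8. Averaging over $W$ and the coins gives $\frac23\le4N(s^2/p)^k+\frac18$, which proves the claim. □

*Proof of Theorem 3(a):* Fix the features and the history. Let $Q_+,Q_-,Q_0$ be the next user's message distributions for the labels $q/\sqrt s$, $-q/\sqrt s$ and $0$. Since $Q_\pm\le eQ_0$,
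$$Q_\perp=\tfrac32\big(Q_0-\tfrac16Q_+-\tfrac16Q_-\big)$$
is a probability distribution. It can be sampled by rejection from $Q_0$ with acceptance probability $\frac23$. Draw the message from $Q_{\eta_i}$. Under $\mathbb P_1$ this reproduces the protocol exactly.

Let $\hat\theta$ be the output. Accept if $\|\hat\theta\|_2\ge0.9$ and the unused row satisfies $|\langle x_n,\hat\theta\rangle|\le0.3$. Under $\mathbb P_1$, isotropy and Chebyshev's inequality give acceptance probability at least $0.9-\rho-\frac1{36}>0.83$.

Under $\mathbb P_0$, the row $x_n$ is uniform and independent of $\hat\theta$. The fourth moment of $\langle x_n,\hat\theta\rangle$ given $\hat\theta$ is at most $3\|\hat\theta\|_2^4$. For $\hat\theta\ne0$, the Paley–Zygmund inequality gives $|\langle x_n,\hat\theta\rangle|>\|\hat\theta\|_2/3$ with probability at least $\frac13(\frac89)^2>0.26$. The acceptance probability is therefore below $0.74$. □

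*Proof of Theorem 3(b):* Let $L_K$ be the likelihood ratio of one pair, given $K$, with respect to $\mathbb P_0$. By symmetry,
$$L_K(x,\eta)=\sum_{J\subseteq K}c_{|J|}(\eta)\prod_{j\in J}x_j,\qquad c_0=1 .$$
If $|K\cap K'|=\ell$, it follows that
$$\mathbb E_0[L_KL_{K'}]-1=\gamma(\ell):=\sum_{j\ge1}\binom\ell j\,\mathbb E\,c_j(\eta)^2.\tag{5}$$
Equivalently, $\gamma(\ell)$ is the $\chi^2$-divergence from uniform of $\ell$ coordinates of $K$ given $\eta$, averaged over $\eta$.

Let $f_{\ell,r}$ be the density, relative to uniform, of $\ell$ coordinates of a uniform point of $\{\pm1\}^s$ with sum $r$. Given $\eta=\perp$, the relevant density is $f_{\ell,0}$. Given $\eta=\pm$, it is a mixture of $f_{\ell,0}$ and $f_{\ell,\pm q}$, with weight at most $3\rho$ on the latter.

For sum zero, $\prod_i(1+zx_i)=(1-z^2)^{s/2}$. Products of an odd number of distinct coordinates thus have mean zero. A product of $2j$ distinct coordinates has mean of magnitude
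$$\binom{s/2}j\Big/\binom s{2j}=\prod_{i=1}^j\frac{2i-1}{s-2i+1}.$$
Using $\binom D{2j}((2j-1)!!)^2\le D^{2j}$, we obtain
$$\|f_{D,0}-1\|^2\le\sum_{j\ge1}(2D/s)^{2j}\le5D^2/s^2.\tag{6}$$

For $r\in\{0,\pm q\}$, the uniform law on points with sum $r$ is the product law with mean $r/s$, conditioned on its most likely sum. That event has probability at least $\frac1{s+1}$. So the marginal on $\ell$ coordinates is at most $s+1$ times the product marginal.

For $\ell\le s/2$, the factor $s+1$ improves to a constant. Indeed, the ratio of the two marginals is a binomial probability on $s-\ell$ trials divided by the largest one on $s$ trials. For success probabilities in $[\frac14,\frac34]$, the largest binomial probability on $m$ trials is $\Theta(m^{-1/2})$.

The product marginal has a density of squared norm $(1+r^2/s^2)^\ell\le e^{\ell/(4D)}$. Together with (6), these bounds give
$$\gamma(D)\le\frac{10D^2}{s^2}+A\rho^2\le\frac{A'D^2}{s^2},\qquad1+\gamma(\ell)\le(s+1)^2e^{\ell/(4D)}\ \text{ for all }\ell,\tag{7}$$
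where $A'\ge1$ is universal. For $\ell\le D$ and $j\ge1$ we have $\binom\ell j\le\frac\ell D\binom Dj$, so (5) gives $\gamma(\ell)\le A'\ell D/s^2$.

The projection of $\prod_iL_K(x_i,\eta_i)$ onto the space of admissible $F$ is $\sum_{|I|\le D}\prod_{i\in I}(L_K(x_i,\eta_i)-1)$. Averaging over $K$ and applying Cauchy–Schwarz,
$$(\mathbb E_1F-\mathbb E_0F)^2\le\mathrm{Var}_0F\cdot\mathbb E_{K,K'}\sum_{d=1}^D\binom nd\gamma(|K\cap K'|)^d .$$

Take $c=1/A'$. The inner sum vanishes at overlap $\ell=0$. For $1\le\ell\le D$, it is at most $e^{n\gamma(\ell)}\le e^\ell$. For $\ell>D$, (7) and $n\le s^2$ bound it by
$$(1+n\gamma(\ell))^D\le\big(s^2(s+1)^2\big)^De^{\ell/4}\le(2s^4)^\ell .$$
Finally, $\Pr[|K\cap K'|\ge\ell]\le(s^2/p)^\ell$. The expectation is therefore at most $\sum_{\ell\ge1}(2s^6/p)^\ell\le4s^6/p$. □

### C. Proofs in Section VI

*Proof of Theorem 4:* All periods are fixed in advance, and the budgets add up to at most $\frac\epsilon2+\frac\epsilon6(1+\frac{\pi^2}6)<\epsilon$. This proves non-interactivity and privacy. The running time follows from $|\mathcal N_{t,h}|\le(2p+1)^{m_h}$.

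By Lemma 3, with probability at least $1-\xi/4$,
$$\|X^T\sigma/n\|_{(2s)}\le4C\sqrt{s\lambda/n}\le\alpha/50.\tag{8}$$
Condition on labels for which (8) holds. The bits used in each step, with their phases $U$, are then independent of everything used before.

We prove by induction that $\|\theta_{t-1}-\theta^*\|_2\le R_t$, which holds for $t=1$. Fix $t$ and write
$$v=\theta^*-\theta_{t-1},\qquad r=Xv+\sigma,\qquad u_h=u_{t,h}.$$
Since $v$ is $2s$-sparse, $\|v\|_1\le u_0$. By Lemma 1, $\mathbb E\bar G_i(a)=|r_i-a|_P$.

*Step 1: each tournament errs on few rows.* Fix $1\le h\le H_t$, so that $u_h\ge C$. Lemma 2 gives $a^*\in\mathcal N_{t,h}$ with $\|r-a^*\|_\infty\le2u_h$.

For $i\in S(a^*,a)$, the triangle inequality gives $|r_i-a_i|_P>3u_h$. Thus $\bar G_i(a_i)-\bar G_i(a_i^*)$ has mean at least $u_h$, and it lies in an interval of length $144u_h/\epsilon'$. By Hoeffding's inequality, $a^*$ fails to beat $a$ with probability at most $\exp(-c\epsilon'^2|S(a^*,a)|)$.

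For large $A_2$, a union bound shows that, except with probability $\xi/(4TH)$, the vector $a^*$ beats every $a$ with $|S(a^*,a)|\ge M_h$. A valid $\hat a$ then exists. Two vectors cannot beat each other, so $|S(\hat a,a^*)|<M_h$. Call the rows in this set *bad at level $h$*. Every other row satisfies $|r_i-\hat a_i|_P\le7u_h$.

*Step 2: unwrapping.* We claim that a row that is not bad at any level up to $h$ satisfies $|r_i-b_i^h|\le7u_h$. If $H_t\ge1$, this holds for $h=0$, because $|r_i|\le u_0+C\le2u_0$.

For the inductive step, some point of $\hat a_i+P\mathbb Z$ is within $7u_h$ of $r_i$. It is within $21u_h<P/2$ of $b_i^{h-1}$, so it is the point selected. This proves the claim. Rows that are never bad therefore satisfy $|r_i-b_i|\le7d_t$. The same holds when $H_t=0$, since then $|r_i|\le u_0+C\le2d_t$.

Every row satisfies $|b_i^l-b_i^{l-1}|\le24u_l$ at each level $l$. Hence a row that is first bad at level $h$ has
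$$|r_i-b_i|\le14u_h+24\sum_{l\ge h}u_l\le62u_h .$$

*Step 3: bias.* Let $\tau(z)=|z+7d_t|_{28d_t}-7d_t$. This function is 1-Lipschitz and equals $z$ on $[-7d_t,7d_t]$, so $|\tau(z)-z|\le2|z|$ everywhere. Given $b$, Lemma 1 shows that
$$\hat r=r+e+\zeta,\qquad e_i=\tau(r_i-b_i)-(r_i-b_i),$$
where the $\zeta_i$ are independent, centered, and lie in intervals of length $42d_t/\epsilon_t$.

By Step 2, $e_i=0$ on rows that are never bad, and $|e_i|\le124u_h$ on rows first bad at level $h$. Using (2),
$$\|e\|_n^2\le\sum_{h=1}^{H_t}(124u_h)^2\frac{M_h}n=O\Big(\frac{sT^2H^3\Lambda\log(4n)}{n\epsilon^2}\Big)R_t^2\le\Big(\frac{R_t}{50}\Big)^2.\tag{9}$$

*Step 4: privacy noise.* Put $k=T-t+1$ and apply Lemma 3 to $\zeta$ with $\xi'=\xi/(4k^2)$. Note that $\log\frac p{s\xi'}\le\min\{2k\lambda,2\Lambda\}$. By the definition of $H_t$, either $d_t\le2C$ or $d_t=u_H$.

In the first case, $\epsilon_t\ge\epsilon/(6k^2)$ gives the bound $O(k^{5/2}\alpha/A_1)$. This is at most $R_t/50$ for large $A_1$, because $R_t\ge(4/3)^{k-1}\alpha$.

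In the second case, $\epsilon_t\ge\epsilon/(6T)$ gives the bound $O\big(2^{-H}sT\sqrt{\Lambda/(n\epsilon^2)}\big)R_t$, which is at most $R_t/50$ by (2). In both cases,
$$\|X^T\zeta/n\|_{(2s)}\le R_t/50.\tag{10}$$

*Step 5: contraction.* Let $\tilde\theta=\theta_{t-1}+X^T\hat r/n$ and $\mathcal F=\mathrm{supp}(\theta_t)\cup\mathrm{supp}(\theta^*)$. Then
$$\tilde\theta-\theta^*=\Big(\frac{X^TX}n-I\Big)v+\frac{X^T(e+\zeta+\sigma)}n .$$
Since $\theta_t$ is a best $s$-sparse approximation of $\tilde\theta_{\mathcal F}$, we have $\|\theta_t-\theta^*\|_2\le2\|(\tilde\theta-\theta^*)_{\mathcal F}\|_2$.

The set $\mathcal F\cup\mathrm{supp}(v)$ has at most $3s$ elements. Assumption 1 therefore bounds the first term, restricted to $\mathcal F$, by $\frac27\|v\|_2$. It also gives $\|(X^Te/n)_{\mathcal F}\|_2\le\sqrt{9/7}\,\|e\|_n$. With (8)–(10),
$$\|\theta_t-\theta^*\|_2\le2\Big(\frac27+\frac{\sqrt{9/7}+2}{50}\Big)R_t\le\frac34R_t=R_{t+1}.$$

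This completes the induction. The failure probabilities add up to at most $\frac\xi4+\frac\xi4+\sum_{k\ge1}\frac\xi{4k^2}<\xi$, and $R_{T+1}<\alpha$ gives (3). □

## References

[1] D. Wang and J. Xu, "On sparse linear regression in the local differential privacy model," *IEEE Trans. Inf. Theory*, 2021.

[2] J. Duchi, M. Jordan, and M. Wainwright, "Local privacy, data processing inequalities, and statistical minimax rates," arXiv:1302.3203.

[3] B. Ghazi *et al.*, "Regression with label differential privacy," arXiv:2212.06074.

[4] L. Zhu, M. Ding, V. Aggarwal, J. Xu, and D. Wang, "Improved analysis of sparse linear regression in local differential privacy model," arXiv:2310.07367.

[5] F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi, "Beyond covariance matrix: The statistical complexity of private linear regression," arXiv:2502.13115.

[6] P. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

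[7] M. Joseph, J. Kulkarni, J. Mao, and Z. S. Wu, "Locally private Gaussian estimation," in *NeurIPS*, 2019.

[8] Y. Miao, "Universal refinement without interaction: Order-optimal 1-bit mean estimation," arXiv:2607.24358.

[9] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, 2017.

[10] T. Blumensath and M. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

[11] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[12] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.*, 2008.

[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[14] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," in *FOCS*, 2019.

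[15] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, 2017.

[16] M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," in *COLT*, 2021.

[17] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *CRYPTO*, 2019.

[18] Y. Ding, D. Kunisky, A. Wein, and A. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, 2021.

[19] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," in *COLT*, 2024.

[20] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, and N. Zarifis, "Information-computation tradeoffs for learning margin halfspaces with random classification noise," in *COLT*, 2023.

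[21] K. Georgiev and S. Hopkins, "Privacy induces robustness: Information-computation gaps and sparse mean estimation," in *NeurIPS*, 2022.
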